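# Classifying before Learning: How Many User Types Does a Churn-Aware Recommendation System Need?

Claude

*Autonomous unpublished manuscript*

A platform that tests new content must decide which users see it. *Churning while Learning* solves this problem in a two-stage model: given a classification of users into types, rank the types by an experimentation coefficient. We determine how much the classification itself must cost. There are $\Lambda$ users with individual churn parameters. The platform fixes one deterministic partition into $K$ types before it knows the experimentation budget and the click through rate of its existing content. We measure the worst-case share it retains of the gain that full personalization achieves over blind randomization. In the original model, for $3\le K\le\Lambda/2$, the optimal share is $\exp(-\Theta(\min\{t,t^2\}))$, where $t=\ln(\Lambda/K)/\sqrt K$. Hence $\Theta(\log^2\Lambda)$ types are necessary and sufficient to guarantee any fixed share strictly between 0 and 1. If churn depends on a fixed number $d\ge3$ of visit outcomes (e.g., skip, click, like), this number jumps to $\Theta(\Lambda^{1-2/d})$. The lower bounds use one new piece of content with an arbitrary Beta prior. The matching classifications also handle many new items at once, provided visit outcomes do not depend on the user's identity and second-stage recommendations are not coupled across users.

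*Key words*: recommendation system; churning; segmentation; coarse matching; convex order

## 1. Introduction

Media platforms learn the click through rate (CTR) of a new piece of content, or *card*, by showing it to users. Some users are more costly to experiment on than others. A poor recommendation may drive one user away and leave another unaffected, and a user who has tested a card cannot be shown it again once it proves to be good.

*Churning while Learning* (Anonymous n.d., henceforth CWL) captures this trade-off in a two-stage model. Its Theorem 1 shows that it is optimal to experiment on user types in decreasing order of an *experimentation coefficient* (EC). Its Theorem 2 bounds the gain of this *rank policy* over *blind randomization*, which ignores types. CWL takes the types as given, uses two of them (new and regular users) in its numerical study, and observes that a better classification might yield more.

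This leaves open how far better classifications can go. If users could be reclassified for every card, two types would suffice: those who should see the card and those who should not. A classification such as new versus regular, however, is meant to serve many launches. The EC weighs a user's two churn parameters differently from one launch to the next, and the budget moves the cutoff. How many types must a standing classification have to keep most of the value of targeting in every launch?

### 1.1. Our Contributions

All results concern deterministic classifications in the two-stage model. They are worst-case over populations and launches.

1. In the model of CWL, we determine the best share of the personalized gain that $K$ types can guarantee, up to a constant factor in its logarithm, for $3\le K\le\Lambda/2$ (Theorem 1). Any bounded number of types retains a share that vanishes polynomially in $\Lambda$. A fixed share takes $\Theta(\log^2\Lambda)$ types.
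2. We show that a polylogarithmic answer depends on visits having only two outcomes. For fixed $d\ge3$ and $d+1\le K\le\Lambda/2$, we determine both the share retained and the share lost up to constant factors (Theorem 2). With three outcomes, a fixed share takes $\Theta(\Lambda^{1/3})$ types.
3. The lower bounds hold for one new card, any Beta prior, and a designer who knows every user's parameters. The matching guarantees hold simultaneously for all the multi-card experiments described in Observation 1.

### 1.2. Literature Review

**Learning with churn.** Bastani et al. (2022) and Ben-Porat et al. (2022) study recommendation to users who may leave and whose preferences must be learned. As in CWL, our uncertainty concerns the content. Our focus is the resolution at which users are described.

**Coarse matching.** The closest economic question is that of McAfee (2002). He shows that, under hazard rate conditions, two classes recover at least half of the gain of assortative over random matching. Wilson (1989) and Shao (2016) obtain losses of order $1/K^2$ with $K$ classes, and Bergemann et al. (2012) use quantization to bound losses with multidimensional types. In these works the classes are designed for a known market. Ours must serve every launch, and we assume nothing about the population.

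**Quantization.** The closest technical results concern mutual information. Kartowsky and Tal (2017) attain the optimal order of additive loss by repeatedly merging two light, nearby symbols, an idea we borrow. Bhatt et al. (2021) study the fraction retained. They show that for every fixed input alphabet, a number of levels polylogarithmic in the inverse information suffices. We require a relative guarantee for all objectives at once, and polylogarithmic bounds then fail from dimension three onward. Geometrically, we approximate the lift zonoid of Koshevoy and Mosler (1998). Quantization in convex order is studied by Jourdain and Pagès (2020) and Bourne et al. (2026). We know of no earlier work giving the relative rates proved here.

**Tools.** Observation 3 is a finite form of a known characterization of convex order (see Wiesel and Zhang 2023). Covering the sums of points and their gradients goes back to Minty (1962) and Dudley (1974). Repeatedly using a matching that is cheap for a whole family of tests is in the spirit of Chazelle and Welzl (1989). Points in convex position are a standard obstacle to relative approximation (e.g., Munteanu et al. 2018).

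Section 2 sets up the model, Section 3 presents the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Model and Preliminaries

### 2.1. Model and Notation

There are $\Lambda$ users and two stages. Old cards have a known CTR $p^{\rm old}\in(0,1)$. The CTR of the new card has a fixed Beta prior with mean $\mu_0$. In stage 1, exactly $B$ users see the new card, where $1\le B<\Lambda$, and the others see an old card. Let $\mu_1$ be the resulting posterior mean. In stage 2, each returning user is shown the card with the highest posterior mean among those they have not seen. The objective is the expected number of clicks. We write $V=\mathbb E\max\{p^{\rm old},\mu_1\}$, which is $\mathbb E[p^y]$ in CWL.

A visit has one of $d\ge2$ *outcomes*. Outcome 1 is no click, after which user $i$ churns with probability $s_i<1$. A click produces outcome $o\in\{2,\dots,d\}$ with a known probability $\gamma_o$, independently of everything else. The user then churns with probability $s_i-\delta_{i,o}$, where $0\le\delta_{i,o}\le s_i$. The case $d=2$ is exactly the model of CWL, with $s_i=q_i+\delta_i$. A *launch* is a triple $(p^{\rm old},B,\gamma)$.

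Let $x_i\in\mathbb R^d$ be the vector $(s_i,\delta_{i,2},\dots,\delta_{i,d})$ minus its population average, so that $\sum_ix_i=0$. A *classification* $\mathcal P$ is a partition of the users into *types*. We write $\hat x_i$ for the centroid of the type containing $i$. A policy based on $\mathcal P$ chooses how many members of each type see the new card, and those members are drawn uniformly. One type gives blind randomization, and $\Lambda$ types give full personalization.

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

### 2.2. Preliminary Observations

**Observation 1: The gain is the value of an assignment problem.** Expected stage 1 clicks do not depend on the policy. Put $\bar\delta_i=\sum_o\gamma_o\delta_{i,o}$. User $i$ clicks in stage 2 with probability $p^{\rm old}(1-s_i+\mu_0\bar\delta_i)$ if first shown the new card, and with probability $V(1-s_i+p^{\rm old}\bar\delta_i)$ otherwise. As in CWL, the difference is a constant plus the EC
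$$\rho_i=(V-p^{\rm old})s_i-p^{\rm old}(V-\mu_0)\bar\delta_i. \tag{1}$$
Let $\theta$ be the linear form in (1). The best policy based on $\mathcal P$ ranks types by their average EC, and its gain over blind randomization is
$$G(\mathcal P;\theta,B)=\max_{|A|=B}\sum_{i\in A}\theta(\hat x_i).$$
This is the special case $y=(\theta,\dots,\theta,0,\dots,0)$, with $B$ copies of $\theta$, of
$$G(\mathcal P;y)=\max_{\text{permutations }\pi}\sum_{j=1}^\Lambda\langle\hat x_{\pi(j)},y_j\rangle,\qquad y\in(\mathbb R^d)^\Lambda. \tag{2}$$
We omit $\mathcal P$ under full personalization.

Formula (2) also covers richer experiments. Fix $\Lambda$ stage 1 slots, each holding a card or a slate, with any number of new cards and any joint prior. Suppose that the joint law of card qualities and slot outcomes does not depend on who fills the slots. Suppose also that churn depends only on the user and the outcome, and that no constraint couples different users in stage 2. The value of a user who returns from slot $j$ is then a function $U_j$ of the outcomes. The slot contributes $\mathbb E[U_j\cdot(\text{retention probability})]$, which is affine in the user's parameters. The gain therefore has the form (2).

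Our object of study is the *guaranteed share*
$$S_d(\Lambda,K)=\inf_{\text{populations}}\ \max_{|\mathcal P|\le K}\ \inf_{\text{launches}}\frac{G(\mathcal P;\theta,B)}{G(\theta,B)},$$
with $0/0$ read as 1. Define $S_d^{\rm all}$ in the same way, with the inner infimum taken over all $y$ in (2). Then $S_d^{\rm all}\le S_d$. We say that $\mathcal P$ *retains* $\lambda$ if $G(\mathcal P;y)\ge\lambda G(y)$ for every $y$.

**Observation 2: Launches can realize any finite family of tests.** A *test* is a pair $(\theta,B)$ with $\theta$ a nonzero linear form and $1\le B<\Lambda$. Take any points $x_1,\dots,x_\Lambda\in\mathbb R^d$ with zero sum and finitely many tests. We claim there is one population such that each test corresponds to a launch with the same ratios $G(\mathcal P;\theta,B)/G(\theta,B)$ for all $\mathcal P$.

Since $\sum_i\hat x_i=0$, the tests $(\theta,B)$ and $(-\theta,\Lambda-B)$ have equal gains. Choose coordinates in which every $\theta$ has a nonzero first coefficient. After flipping and rescaling, $\theta=(1,\theta_2,\dots,\theta_d)$. Take $N$ larger than all these coefficients and $\varepsilon>0$ small, and set
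$$s_i=\tfrac12+\varepsilon\Big(x_{i,1}+N\sum_{o\ge2}x_{i,o}\Big),\qquad\delta_{i,o}=\tfrac14+\varepsilon x_{i,o}.$$
For a given test, put $\sigma=\sum_{o\ge2}(N-\theta_o)$ and $\gamma_o=(N-\theta_o)/\sigma$. Then $s_i-\sigma\bar\delta_i$ is a constant plus $\varepsilon\theta(x_i)$. By (1), it remains to find $p=p^{\rm old}$ with
$$p\,\mathbb E(p-\mu_1)^+=\sigma\,\mathbb E(\mu_1-p)^+>0.$$
The left side is smaller than the right when $p$ is the least possible value of $\mu_1$, and larger when $p$ is the greatest. Continuity gives the required $p$.

**Observation 3: Retaining a share is a convex order condition.** A *potential* is a convex function $\psi:\mathbb R^d\to[0,\infty)$ with $\psi(0)=0$. Write $\Psi(\mathcal P)=\sum_i\psi(\hat x_i)$. For $0<\lambda\le1$,
$$\mathcal P\text{ retains }\lambda\iff\sum_i\psi(\lambda x_i)\le\Psi(\mathcal P)\text{ for every potential }\psi. \tag{3}$$
Indeed, linear programming duality gives
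$$G(\mathcal P;y)=\min_{g\in\mathbb R^\Lambda}\Big\{\sum_jg_j+\sum_i\varphi_g(\hat x_i)\Big\},\qquad\varphi_g(x)=\max_j\{\langle x,y_j\rangle-g_j\}. \tag{4}$$
The same formula with $\lambda x_i$ in place of $\hat x_i$ gives $\lambda G(y)$. Subtracting from $\varphi_g$ a supporting affine function at 0 yields a potential and shifts both sums equally. This proves the implication from right to left. Conversely, take $y_i\in\partial\psi(\lambda x_i)$. The subgradient inequality along an optimal permutation gives
$$\Psi(\mathcal P)-\sum_i\psi(\lambda x_i)\ge G(\mathcal P;y)-\lambda\sum_i\langle x_i,y_i\rangle\ge0.$$

We also use three consequences of convexity. First, $\psi(\lambda x)\le\lambda\psi(x)$ for $\lambda\in[0,1]$. Second, refining $\mathcal P$ does not decrease $\Psi$. Third, if $A$ is a union of types, Jensen's inequality applied to $A$ and to its complement gives
$$\psi\Big(\pm\frac1\Lambda\sum_{i\in A}x_i\Big)\le\frac{\Psi(\mathcal P)}\Lambda. \tag{5}$$

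## 3. Cost of Classification

### 3.1. Warm-up Analysis

Take $d=2$, a uniform prior, $B=1$, and three users with $(q,\delta)$ equal to $(0.46,0.06)$, $(0.48,0.05)$ and $(0.47,0.01)$. Their average is CWL's calibrated new user. The centered vectors are $(1,2)/100$, $(2,1)/100$ and $(-3,-3)/100$. For $p=p^{\rm old}\in(1/3,2/3)$, the EC is a positive multiple of $s-\sigma\delta$, where $\sigma=p(3p-1)/(2-3p)$.

Every two-type classification isolates one user. If it isolates the first, second or third, take $p=1/2$, $(\sqrt{73}-5)/6$ or $(\sqrt7-1)/3$, respectively. These give $\sigma=1/2$, $2$ or $1$. In each case the two types have the same average EC, although the individual ECs differ. The rank policy then gains nothing while personalization gains a positive amount, so $S_2(3,2)=0$.

### 3.2. Two Outcomes

More types remove this degeneracy, but the guarantee improves slowly.

**Theorem 1 (Optimal share in the model of CWL).** *There are absolute constants $c,C>0$ such that, for every Beta prior and all integers $3\le K\le\Lambda/2$,*
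$$e^{-C\min\{t,t^2\}}\le S_2^{\rm all}(\Lambda,K)\le S_2(\Lambda,K)\le e^{-c\min\{t,t^2\}},\qquad t=\frac{\ln(\Lambda/K)}{\sqrt K}.$$

**Interpreting Theorem 1.** For $K$ below $\ln^2\Lambda$, the guaranteed share is $\Lambda^{-\Theta(1/\sqrt K)}$. Beyond that point, the share lost is of order $\ln^2(\Lambda/K)/K$. In the hard populations, one logarithm counts the relevant scales of the budget. The other counts the scales of the weight that the EC puts on $\delta$ relative to $s$. The second logarithm is due to CWL's first impression effect: if all users have the same $\delta$, then $O(\log\Lambda)$ types retain any fixed share below 1 (Remark B.5).

The main difficulty in the guarantee is to find one classification that serves every experiment. For a single experiment, we show that many pairs of types can be merged cheaply. The minimax theorem then gives a fractional matching that is cheap for all experiments. With $n$ types, the merging costs are nonnegative linear functions of only $dn$ variables. This lets us round the matching at the price of a constant factor.

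### 3.3. Three or More Outcomes

Platforms record likes and shares as well as clicks, and these may affect churn differently. One might expect each further outcome to cost another logarithm. The cost is in fact polynomial.

**Theorem 2 (Optimal share with $d\ge3$ outcomes).** *Fix $d\ge3$ and any Beta prior. Let $d+1\le K\le\Lambda/2$ and $\kappa=K/\Lambda^{1-2/d}$. Both $S=S_d(\Lambda,K)$ and $S=S_d^{\rm all}(\Lambda,K)$ satisfy*
$$S=\Theta\big(\min\{1,\kappa^{d/(d-2)}\}\big),\qquad1-S=\Theta\big(\min\{1,1/\kappa\}\big),$$
*with constants depending only on $d$.*

The reason is that in three dimensions users can lie on a curved cone whose apex is near the population average. Each of polynomially many users is then the only one well above average in some launch. Pooling any two of them hides both.

**Corollary 1 (Number of types).** *Fix $d$ and $\lambda\in(0,1)$. As $\Lambda\to\infty$, the least $K$ with $S_d(\Lambda,K)\ge\lambda$ is $\Theta(\log^2\Lambda)$ if $d=2$, and $\Theta(\Lambda^{1-2/d})$ if $d\ge3$. The same holds for $S_d^{\rm all}$.*

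## 4. Conclusions

The rank policy of CWL is optimal for the types it is given. We have shown how much can be guaranteed by choosing those types well. No fixed number of types secures a fixed share of the personalized gain, while order $\log^2\Lambda$ types do. Moving from one new card to many does not change this order. Allowing a third outcome to affect churn raises it to $\Lambda^{1/3}$.

These are worst-case statements about shares. The hard populations are not calibrated to data, and their absolute gains can be small. The guarantees assume that individual parameters are known when the types are designed. Natural next questions concern estimated parameters, randomized classifications, and horizons longer than two stages.

## References

Anonymous. n.d. Churning while learning: Maximizing user engagement in a recommendation system. Manuscript, authors blinded for review.

Bastani, H., P. Harsha, G. Perakis, D. Singhvi. 2022. Learning personalized product recommendations with customer disengagement. *Manufacturing & Service Operations Management* **24**.

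Ben-Porat, O., L. Cohen, L. Leqi, Z. C. Lipton, Y. Mansour. 2022. Modeling attrition in recommender systems with departing bandits. arXiv:2203.13423.

Bergemann, D., J. Shen, Y. Xu, E. Yeh. 2012. Multi-dimensional mechanism design with limited information. Cowles Foundation Discussion Paper 1859.

Bhatt, A., B. Nazer, O. Ordentlich, Y. Polyanskiy. 2021. Information-distilling quantizers. *IEEE Transactions on Information Theory* **67**. arXiv:1812.03031.

Bourne, D. P., T. Gallouët, Q. Mérigot, A. Natale. 2026. Semi-discrete convex order and Laguerre tessellation fitting. arXiv:2606.29913.

Chazelle, B., E. Welzl. 1989. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry* **4**.

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* **10**.

Jourdain, B., G. Pagès. 2020. Quantization and martingale couplings. arXiv:2012.10370.

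Kartowsky, A., I. Tal. 2017. Greedy-merge degrading has optimal power-law. arXiv:1703.04923.

Koshevoy, G., K. Mosler. 1998. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli* **4**.

McAfee, R. P. 2002. Coarse matching. *Econometrica* **70**.

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* **29**.

Munteanu, A., C. Schwiegelshohn, C. Sohler, D. P. Woodruff. 2018. On coresets for logistic regression. *NeurIPS*.

Shao, R. 2016. Generalized coarse matching. *Games and Economic Behavior* **100**.

Wiesel, J., E. Zhang. 2023. An optimal transport-based characterization of convex order. *Dependence Modeling* **11**.

Wilson, R. 1989. Efficient and competitive rationing. *Econometrica* **57**.

## Appendix A: Hard Populations

By Observation 2, it suffices to construct points and tests. We call $\theta(x_i)$ the *score* of user $i$. After placing some of the users, we put all remaining users at the single point that makes $\sum_ix_i=0$. We call them the *ballast*.

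**Lemma A.1.** *For each $\nu$ in a finite set $\mathcal N$, take a positive integer $w_\nu$ and independent linear forms $\theta_{\nu,1},\dots,\theta_{\nu,d}$. Define the box $Q_\nu=\{x:1\le\theta_{\nu,o}(x)\le2\text{ for all }o\}$. Suppose the boxes are disjoint, every form has absolute value at most $A$ on every box, and*
$$\sum_{\nu'}w_{\nu'}\sup_{x\in Q_{\nu'}}\theta_{\nu,o}(x)\,\mathbb I\{\theta_{\nu,o}(x)>1\}\le12w_\nu\quad\text{for all }\nu,o. \tag{6}$$
*If a positive integer $r$ satisfies $|\mathcal N|r^d\ge2K$ and $(A+1)r^d\sum_\nu w_\nu\le\Lambda$, then $1-S_d\ge1/(192dr^2)$.*

*Separately, $1-S_d\ge c\Lambda^{-2/d}$ whenever $K\le\Lambda/2$.*

*Proof.* Divide each $Q_\nu$ into $r^d$ cells by cutting the range of each form into $r$ equal intervals. Put $w_\nu$ users at the center of each cell. The condition on $\Lambda$ ensures that the ballast has score at most 1 under every form.

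For each form $\theta=\theta_{\nu,o}$ and each threshold $\tau=1+(2j-1)/(4r)$ with $j\in[2r]$, let $B$ be the number of scores above $\tau$. By (6), $G(\theta,B)\le12w_\nu r^d$. We also have
$$G(\theta,B)=B\tau+\sum_i(\theta(x_i)-\tau)^+,\qquad G(\mathcal P;\theta,B)\le B\tau+\sum_i(\theta(\hat x_i)-\tau)^+.$$
Since $x_i-\hat x_i$ sums to zero on each type, it follows that
$$G(\theta,B)-G(\mathcal P;\theta,B)\ge\sum_i\Big[(\theta(x_i)-\tau)^+-\mathbb I\{\theta(\hat x_i)>\tau\}(\theta(x_i)-\tau)\Big]. \tag{7}$$
Each summand is nonnegative. It equals $|\theta(x_i)-\tau|$ when $\tau$ lies strictly between $\theta(x_i)$ and $\theta(\hat x_i)$.

Let $|\mathcal P|\le K$. At least half of all cells have no centroid in their interior, so some box $Q_\nu$ has at least $r^d/2$ such cells. For each user in one of them, $|\theta_{\nu,o}(x_i-\hat x_i)|\ge1/(2r)$ for some $o$. That user therefore contributes $1/(4r)$ to (7) for some threshold. The box has $2dr$ pairs $(o,\tau)$, so one of them has loss at least $w_\nu r^d/(16dr^2)$. A positive loss forces $1\le B<\Lambda$. Dividing by $12w_\nu r^d$ proves the first claim.

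For the second claim, use the single box $[1,2]^d$ with $r=\lceil\Lambda^{1/d}\rceil$. Put the users at distinct cell centers, with no ballast. At least $\Lambda/2$ occupied cells have no centroid in their interior, so some test loses at least $\Lambda/(16dr^2)$. Centering the points leaves this loss unchanged and makes every gain at most $\Lambda$. □

**Proposition A.2.** *If $K\le\Lambda/2$, then $1-S_2\ge c\min\{1,t^2\}$, and $1-S_d\ge c\min\{1,1/\kappa\}$ for $d\ge3$.*

*Proof.* If $\Lambda/K$ is at most a constant, both bounds follow from the second claim of Lemma A.1. Assume therefore that $\Lambda/K$ is sufficiently large.

*Case $d=2$.* In coordinates $(X,Z)$, let $f_1=(X-Z)/3$ and $f_2=X-2Z$. On $Q=\{1\le f_1,f_2\le2\}$ we have $4\le X\le11$ and $1\le Z\le5$. For $(a,b)\in[J]^2$, set
$$T_{ab}(X,Z)=(32^aX,32^{a+b}Z),\qquad\theta_{ab,o}=f_o\circ T_{ab}^{-1},\qquad w_{ab}=32^{2(J-a)+b}.$$
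The boxes $T_{ab}Q$ are disjoint. On $T_{a'b'}Q$ we have $\theta_{ab,o}\le32^{a'-a}(11-32^{b'-b})^+$, which exceeds 1 only if $a'\ge a$ and $b'\le b$. The sum in (6) is thus at most $11(32/31)^2w_{ab}\le12w_{ab}$. We may take $A+1=32^{2J}$, and $\sum w_{ab}\le32^{3J}$.

Choose $J=\lfloor\frac15\log_{32}(\Lambda/(8K))\rfloor$ and $r=\lceil\sqrt{2K}/J\rceil$. Then $J^2r^2\ge2K$ and $r^2\le8K$, so Lemma A.1 applies. Finally, $r\le C\max\{1,1/t\}$.

*Case $d\ge3$.* Add coordinates $Y\in\mathbb R^{d-2}$ and forms $f_{2+o}=X-2Z+Y_o$. On $Q=\{1\le f_1,\dots,f_d\le2\}$ we also have $|Y_o|\le1$. The linear maps
$$T_\nu(X,Z,Y)=(X,\ Z+2\langle\nu,Y\rangle+|\nu|^2X,\ Y+X\nu)$$
satisfy $T_\nu T_{\nu'}=T_{\nu+\nu'}$. For nonzero $\nu\in4\mathbb Z^{d-2}$, points of $T_\nu Q$ have $X\le11$, $Z\ge2|\nu|^2$ and $Y_o\le1+11|\nu|$. Since $|\nu|\ge4$, every $f_o$ is negative there.

Take $\mathcal N=\{4,8,\dots,4J\}^{d-2}$, $\theta_{\nu,o}=f_o\circ T_{-\nu}$ and $w_\nu=1$. The boxes are disjoint, (6) holds, and we may take $A\le CJ^2$. The size condition of Lemma A.1 therefore holds whenever $rJ\le N$, where $N=(\Lambda/C_1)^{1/d}$ for a suitable constant $C_1$. Choose
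$$r=\big\lceil(2^{d-1}K/N^{d-2})^{1/2}\big\rceil,\qquad J=\lfloor N/r\rfloor.$$
Since $\Lambda/K$ is large, $r\le N$, and so $N/2\le rJ\le N$. Hence $|\mathcal N|r^d=r^2(rJ)^{d-2}\ge2K$. Finally, $r^2\le C\max\{1,\kappa\}$. □

**Proposition A.3.** *We have $S_2\le22\,\Lambda^{-1/(20\sqrt K)}$, and $S_d\le CK^{d/(d-2)}/\Lambda$ for $d\ge3$.*

*Proof. Case $d=2$.* Let $J=\lfloor\sqrt K\rfloor+1\le2\sqrt K$ and $M=\lfloor\Lambda^{1/(5J)}\rfloor$. It suffices to show $S_2\le15/\sqrt M$, so we may assume $M\ge16$.

For $(a,b)\in[J]^2$, put a cluster $I_{ab}$ of $M^{2(J-a)+b}$ users at $(M^a,M^{a+b})$. Its test has $B=|I_{ab}|$ and $\theta_{ab}(X,Z)=M^{-a}(2X-M^{-b}Z)$. Under this test, cluster $I_{a'b'}$ has score
$$M^{a'-a}(2-M^{b'-b}). \tag{8}$$
In particular, $I_{ab}$ has score 1, so the personalized gain is at least $B$. There are at most $2M^{3J-2}$ clustered users, and their scores are at most $2M^{2J-2}$ in absolute value. As $\Lambda\ge M^{5J}$, the ballast's score is at most $1/M$ in absolute value.

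Suppose $|\mathcal P|\le K$ and $\mathcal P$ obtains a share at least $\lambda\ge16/M$ on all these tests. Fix $(a,b)$, and let $f_i$ be the probability that the rank policy selects user $i$. Then $f$ is constant on types, $\sum_if_i=B$, and $\sum_if_i\theta_{ab}(x_i)\ge\lambda B$.

We bound the positive contributions from outside $I_{ab}$. The ballast and the clusters with $a'<a$ contribute at most $2B/M$. The other clusters with positive score have $a'\ge a$ and $b'\le b$, and contribute at most $2B((1-1/M)^{-2}-1)\le6B/M$. Hence $\sum_{i\in I_{ab}}f_i\ge\lambda B/2$.

The total positive contribution is at most $2B$, and the total negative contribution is no larger in absolute value. So $\sum_if_i(1+|\theta_{ab}(x_i)|)\le5B$. Because $f$ is constant on types, some type $T$ satisfies
$$|T\cap I_{ab}|\ge\frac\lambda{10}\sum_{i\in T}\big(1+|\theta_{ab}(x_i)|\big). \tag{9}$$
Since $J^2>K$, one type satisfies (9) for two clusters. Order them so that $(a,b)$ precedes $(a',b')$ lexicographically. Then (8) is at least $M/2$ in absolute value, and applying (9) twice gives
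$$|T|\ge\frac\lambda{10}\cdot\frac M2\,|T\cap I_{a'b'}|\ge\frac{\lambda^2M}{200}|T|.$$
Thus $\lambda\le15/\sqrt M$. The same bound is immediate when $\lambda<16/M$.

*Case $d\ge3$.* Let $J=\lfloor K^{1/(d-2)}\rfloor+1$ and $\eta=4dJ^d/\Lambda$. We show $S_d\le\eta$, so we may assume $\Lambda\ge2J^{d-2}$. For each $\nu\in[J]^{d-2}$, put one user at $(1,|\nu|^2,\nu)$. Its test has $B=1$ and $\theta_\nu=f_2\circ T_{-\nu}$.

Under this test, user $\nu'$ has score $1-2|\nu-\nu'|^2$. This is 1 if $\nu'=\nu$ and at most $-1$ otherwise. The ballast has score at most $\eta$. Since $J^{d-2}>K$, two users $\nu\ne\nu'$ share a type. Under $\theta_\nu$, the non-ballast members of every type then have nonpositive total score. So $G(\mathcal P;\theta_\nu,1)\le\eta$, whereas $G(\theta_\nu,1)\ge1$. □

## Appendix B: Classifications with Many Types

Appendices B and C apply to arbitrary points $x_1,\dots,x_\Lambda\in\mathbb R^d$ with zero sum. For $1\le n\le\Lambda$, define
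$$e(n)=\frac{\ln^2(2\Lambda/n)}n\quad(d=2),\qquad e(n)=\frac{\Lambda^{1-2/d}}n\quad(d\ge3).$$

We use the following fact repeatedly. From a finite set of vectors, choose a basis of their span that has maximum volume. By Cramer's rule, every vector of the set has coordinates in $[-1,1]$ in this basis.

Apply this to the vectors $\Lambda^{-1}\sum_{i\in A}x_i$, where $A$ ranges over unions of types of $\mathcal P$. We call the resulting coordinates *normal* for $\mathcal P$, and pad them with zeros if the span has dimension below $d$. Taking $A$ to be the users whose centroid has a positive, or a negative, $o$th coordinate shows that
$$\sum_i|\hat x_i|_1\le2d\Lambda. \tag{10}$$

The dependence on $d$ in our theorems comes from the next lemma.

**Lemma B.1.** *Let $R\ge1$. Let finitely many pairs $z_k,u_k\in\mathbb R^d$ satisfy $|z_k|\le R$, $|u_k|\le1$, $\langle z_k,u_k\rangle\ge0$ and $\langle z_k,u_l\rangle\le1$ for all $k,l$. The indices can be divided into groups within which $|\langle z_k,u_l\rangle|\le204$. At most $C\ln(2R)$ groups are needed if $d=2$, and at most $CR^{(d-2)/2}$ if $d\ge3$.*

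*Proof.* The indices with $|z_k|\le1$ form one group. Among the rest, those with $|u_k|\le1/R$ form another. Set both aside.

*Case $d=2$.* Choose polar angles $\alpha_k$ of $z_k$ and $\beta_k$ of $u_k$ with $|\alpha_k-\beta_k|\le\pi/2$ and $\omega_k=(\alpha_k+\beta_k)/2\in[0,2\pi)$. Group the indices by the quadrant of $\omega_k$ and by $\lfloor\log_2(|z_k|/|u_k|)\rfloor$. The ratio lies in $(1,R^2)$, so there are at most $C\ln(2R)$ groups. Within a group,
$$\cos(\alpha_k-\beta_l)+\cos(\alpha_l-\beta_k)=2\cos\frac{\alpha_k-\beta_k+\alpha_l-\beta_l}2\,\cos(\omega_k-\omega_l)\ge0.$$
Therefore
$$\langle z_k,u_l\rangle\ge-\frac{|z_k||u_l|}{|z_l||u_k|}\langle z_l,u_k\rangle\ge-2.$$

*Case $d\ge3$.* Form classes $(i,j)$ according to $R2^{-i-1}<|z_k|\le R2^{-i}$ and $2^{-j-1}<|u_k|\le2^{-j}$, where $0\le i,j\le\log_2R$. Fix a class and put $W=R2^{-i-j}$. If $W\le8$, the class is already a group.

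Otherwise, let $\xi_k=z_k/|z_k|$ and $\eta_k=u_k/|u_k|$. Then $\langle\xi_k,\eta_l\rangle\le4/W<1/2$ and $\langle\xi_k,\eta_k\rangle\ge0$. Let $\Delta_{kl}$ be the distance between $(\xi_k,\eta_k)$ and $(\xi_l,\eta_l)$ in $\mathbb R^{2d}$. For $a,b,a',b'\in[1,2]$,
$$\begin{aligned}|a\xi_k+b\eta_k-a'\xi_l-b'\eta_l|^2&=|a\xi_k-a'\xi_l|^2+|b\eta_k-b'\eta_l|^2+2\langle a\xi_k-a'\xi_l,\,b\eta_k-b'\eta_l\rangle\\&\ge\Delta_{kl}^2-64/W.\end{aligned}$$
Choose a maximal set of indices with mutual distances $\Delta_{kl}\ge10/\sqrt W$. Their parallelograms $\{a\xi_k+b\eta_k:a,b\in[1,2]\}$ have area at least $\sqrt3/2$ and mutual distance at least $6/\sqrt W$. The open $3/\sqrt W$-neighborhoods of these parallelograms are disjoint. Each has volume at least $cW^{-(d-2)/2}$ and lies in the ball of radius 6. Hence at most $CW^{(d-2)/2}$ indices were chosen.

Group each index with its nearest chosen index. Within a group $\Delta_{kl}\le20/\sqrt W$, so
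$$-\langle\xi_k,\eta_l\rangle-\langle\xi_l,\eta_k\rangle\le\langle\xi_k-\xi_l,\eta_k-\eta_l\rangle\le200/W.$$
This gives $\langle\xi_k,\eta_l\rangle\ge-204/W$, and so $\langle z_k,u_l\rangle\ge-204$. The total number of groups is at most
$$2+(1+\log_2R)^2+C\sum_{i,j\ge0}(R2^{-i-j})^{(d-2)/2}\le CR^{(d-2)/2}.\qquad\square$$

Now fix a classification with $n$ types, of sizes $m_k$ and centroids $z_k$. For $v=(v_1,\dots,v_n)\in(\mathbb R^d)^n$, define the linear functions
$$h_k=\langle z_k,v_k\rangle,\qquad H(v)=\sum_km_kh_k,\qquad D_{kl}(v)=\frac{m_km_l}{m_k+m_l}\langle z_k-z_l,v_k-v_l\rangle.$$
Call $v$ *admissible* if $h_k\ge0$, $D_{kl}(v)\ge0$ and $\langle z_l,v_k\rangle\le h_k+h_l$ for all $k,l$. The admissible $v$ form a closed convex cone. The *cost* of a matching of types is the sum of $D_{kl}(v)$ over its pairs.

**Lemma B.2.** *There is $c_0>0$, depending only on $d$, with the following property. If $e(n)\le c_0$, then for each admissible $v$ some matching has at least $n/8$ pairs and cost at most $Ce(n)H(v)$.*

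*Proof.* We have $\sum_{k<l}(m_k+m_l)D_{kl}(v)=\Lambda H(v)$, so all costs vanish if $H(v)=0$. Otherwise, scale $v$ so that $H(v)=\Lambda$.

Use normal coordinates for the $z_k$ and dual coordinates for the $v_k$. This preserves all products $\langle z_l,v_k\rangle$. Each basis vector and its negative have the form $\Lambda^{-1}\sum_{l\in A}m_lz_l$. By admissibility, every coordinate of $v_k$ is therefore at most $h_k+1$ in absolute value.

By (10), $\sum_km_k(1+h_k+|z_k|)\le2(d+1)\Lambda$. Hence at least $n/2$ types are *light*, meaning that
$$m_k(1+h_k+|z_k|)\le R:=4(d+1)\Lambda/n.$$
Consider the light types with $2^j\le m_k<2^{j+1}$. Put $R_j=R/2^j$ and $u_k=v_k/(dR_j)$. The pairs $(z_k,u_k)$ satisfy the hypotheses of Lemma B.1 with $R_j$ in place of $R$. Summing over $0\le j\le\log_2R$, the light types fall into at most $\Gamma$ groups, where
$$\Gamma=C\ln^2(2\Lambda/n)\quad(d=2),\qquad\Gamma=C(\Lambda/n)^{(d-2)/2}\quad(d\ge3).$$
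In both cases $(\Gamma/n)^{2/d}$ is a constant multiple of $e(n)$. For small $c_0$, the integer $b=\lfloor(n/(4\Gamma))^{1/d}\rfloor$ is thus positive, and $b^{-2}\le Ce(n)$.

Within a group, choose a maximum-volume basis among its $z_k$. Let $z_k'$ be the coordinates of $z_k$ in this basis, and let $u_k'$ list the products of $u_k$ with the basis vectors. Then $\langle z_k,u_l\rangle=\langle z_k',u_l'\rangle$ and, after padding with zeros, $z_k'+u_k'\in[-205,205]^d$. Cut this cube into $b^d$ equal cubes. Two types in the same small cube satisfy
$$\langle z_k-z_l,u_k-u_l\rangle\le\tfrac14|(z_k'+u_k')-(z_l'+u_l')|^2\le C/b^2.$$
For such a pair, $D_{kl}(v)\le2^{j+1}dR_j\cdot C/b^2\le CR/b^2$.

There are at most $\Gamma b^d\le n/4$ small cubes in total. Pairing light types within cubes leaves at most $n/4$ of them unpaired, so it gives between $n/8$ and $n/2$ pairs. Their cost is at most $CnR/b^2\le Ce(n)\Lambda$. □

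**Lemma B.3.** *If $e(n)\le c_0$, there is one matching with at least $n/32$ pairs whose cost is at most $Ce(n)H(v)$ for every admissible $v$.*

*Proof.* Let $\mathcal W$ be the polytope of nonnegative weights $w$ on pairs of types, with weight at most 1 at each type and total weight at least $n/8$. Consider the bilinear function
$$\sum_{k<l}w_{kl}D_{kl}(v)-Ce(n)H(v),$$
where $w\in\mathcal W$ and $v$ is admissible with norm at most 1. By Lemma B.2, for each $v$ some $w$ makes it nonpositive. Both domains are compact and convex. The minimax theorem therefore gives one $w^*$ that makes it nonpositive for all these $v$, and hence for all admissible $v$.

Requiring that $\sum w_{kl}D_{kl}=\sum w^*_{kl}D_{kl}$ as linear functions of $v$ imposes $dn$ equations on $w$. Let $w$ be a vertex of the nonempty polytope that these equations cut out of $\mathcal W$. Apart from nonnegativity there are $dn+n+1$ constraints, so $w$ has at most $(d+2)n$ positive entries.

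Call a pair *heavy* if $w_{kl}\ge1/(16(d+2))$. The other pairs carry total weight at most $n/16$, so the heavy pairs carry at least $n/16$. Take a maximal matching of heavy pairs. Its endpoints meet every heavy pair, and each endpoint carries weight at most 1. It therefore has at least $n/32$ pairs. Since every $D_{kl}(v)$ is nonnegative, its cost is at most $16(d+2)\sum w_{kl}D_{kl}(v)$. □

**Proposition B.4.** *For $1\le K\le\Lambda$, some classification with at most $K$ types retains $1-Ce(K)$.*

*Proof.* Gains are nonnegative, so we may assume that $e(K)$ is below a small constant. Then so is $e(n)$ for all $n\ge K$. Let $\mathcal P$ have $n>K$ types, and obtain $\mathcal P'$ by merging the pairs given by Lemma B.3. We claim that
$$G(\mathcal P';y)\ge(1-Ce(n))\,G(\mathcal P;y)\quad\text{for all }y. \tag{11}$$

Fix $y$, an optimal assignment for $\mathcal P$, and a minimizer $g$ in (4). By complementary slackness, $y_j\in\partial\varphi_g(z_k)$ whenever slot $j$ is assigned to type $k$. The average $\bar y_k$ of these $y_j$ lies in the same subdifferential.

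Choose $v_0\in\partial\varphi_g(0)$. Put $\psi(x)=\varphi_g(x)-\varphi_g(0)-\langle x,v_0\rangle$ and $v_k=\bar y_k-v_0$. Then $\psi$ is a potential and $v_k\in\partial\psi(z_k)$. The subgradient inequality gives
$$0\le\psi(z_k)\le h_k,\qquad D_{kl}(v)\ge0,\qquad\langle z_l,v_k\rangle\le h_k+\psi(z_l)\le h_k+h_l.$$
So $v$ is admissible. Since $\sum_km_kz_k=0$, we have $G(\mathcal P;y)=H(v)$. If we keep the assignment and merge types $k$ and $l$, its value falls by exactly $D_{kl}(v)$. This proves (11).

Start from full personalization and repeat this step until at most $K$ types remain. Each step multiplies $n$ by at most $31/32$, and $ne(n)$ is nonincreasing in $n$. The values $e(n)$ over all steps therefore sum to at most $32e(K)$. Multiplying the inequalities (11) completes the proof. □

**Remark B.5.** Suppose $d=2$ and all $\delta_i$ are equal. The $x_i$ are then collinear, so $z_k$ and $u_k$ in Lemma B.2 are scalars with $z_ku_k\ge0$. Two groups, determined by sign, replace Lemma B.1. Thus $\Gamma=C\ln(2\Lambda/n)$, and Proposition B.4 holds with $e(n)=\ln(2\Lambda/n)/n$.

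## Appendix C: Classifications with Few Types

We first note that $d+1$ types retain $1/(d\Lambda)$. Choose a maximum-volume basis among the $x_i$. Give each of its users their own type, and pool everyone else. In this basis $|x_i|_1\le d$, while (5) gives $\psi\le\Psi(\mathcal P)/\Lambda$ on the $\ell_1$ ball of radius $1/\Lambda$. The claim follows from (3). Here and below, balls are taken within the span of the chosen basis.

**Proposition C.1.** *If $3\le K\le\Lambda/2$, then $S_2^{\rm all}\ge e^{-C(1+t)}$.*

*Proof.* For $K<13$, use the share $1/(2\Lambda)$ just obtained. Otherwise, let $J=\lfloor\sqrt{K/13}\rfloor$ and $M=(2\Lambda)^{1/J}$. By Proposition B.4, or by full personalization when $\Lambda$ is small, some classification with $n\le C\ln^2(2\Lambda)$ types retains $1/2$. Let its sizes be $m_k$ and its centroids $z_k$. We form $\mathcal P$ by keeping some of these types and pooling the rest.

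First keep the at most two types whose centroids form a maximum-volume basis. In this basis $|z_k|_1\le2$. By (5), $\psi\le\Psi(\mathcal P)/\Lambda$ on the $\ell_1$ ball of radius $1/\Lambda$. The types in that ball thus contribute at most $\Psi(\mathcal P)$ to $\sum_km_k\psi(z_k/M)$.

Sort the types outside the ball into $4J^2$ bins. Within a bin, the centroids share a quadrant, and both $m_k$ and $|z_k|_1$ vary by a factor of at most $M$. Split the bins into at most $5J^2$ blocks, each with at most $b=\lceil n/J^2\rceil$ types. In each block, keep a type of smallest polar angle and a type of largest polar angle. Then $|\mathcal P|\le10J^2+3\le K$.

Suppose type $k$ lies in a block whose kept types are $l$ and $l'$. Then $z_k=\alpha z_l+\beta z_{l'}$ with $\alpha,\beta\ge0$. The $\ell_1$ norm is additive on a quadrant, so $\alpha+\beta\le M$. Consequently,
$$m_k\psi(z_k/M)\le M\max\{m_l\psi(z_l),\,m_{l'}\psi(z_{l'})\}.$$
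Summing gives $\sum_km_k\psi(z_k/M)\le(bM+1)\Psi(\mathcal P)\le2bM\,\Psi(\mathcal P)$. Apply (3) to the initial classification with the potential $\psi(\cdot/M)$. This yields $\sum_i\psi(x_i/(2M))\le2bM\,\Psi(\mathcal P)$, so $\mathcal P$ retains $1/(4bM^2)$.

Finally, $b\le1+C\ln^2M$ and $\ln M=\ln(2\Lambda)/J\le C(1+t)$. □

**Proposition C.2.** *If $d\ge3$ and $K\ge d+1$, then $S_d^{\rm all}\ge c\min\{1,K^{d/(d-2)}/\Lambda\}$.*

*Proof.* Fix $\lambda\in[1/\Lambda,1]$. Use normal coordinates for full personalization. Their basis is defined by at most $d$ sets of users $A_o$. Let $F=\{i:\lambda|x_i|_1>1\}$ and $N=\lceil2d\lambda\Lambda\rceil\le3d\lambda\Lambda$. By (10), $|F|\le N$, and the point $z=-N^{-1}\sum_{i\in F}\lambda x_i$ satisfies $|z|_1\le1$.

Form an auxiliary population from the points $\lambda x_i$ with $i\in F$, together with $N$ copies of $z$. It has zero sum and at most $2N$ members. By Proposition B.4, some classification of it with at most $C(\lambda\Lambda)^{1-2/d}$ types retains $1/2$.

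Restrict this classification to $F$, add the complement of $F$ as one more type, and refine by the sets $A_o$. The result is a classification $\mathcal P$ of the original users with at most $C_2(\lambda\Lambda)^{1-2/d}$ types, for a constant $C_2$. By (5), $\psi\le\Psi(\mathcal P)/\Lambda$ on the unit $\ell_1$ ball.

Apply (3) to the auxiliary population. Then refine its classification by splitting off the copies of $z$ and dividing $F$ as $\mathcal P$ does. This gives
$$\sum_{i\in F}\psi(\lambda x_i/2)\le\sum_{i\in F}\psi(\lambda\hat x_i)+N\psi(z)\le(1+3d)\Psi(\mathcal P).$$
For $i\notin F$, the point $\lambda x_i/2$ lies in the unit ball, so these users contribute at most another $\Psi(\mathcal P)$. By (3), $\mathcal P$ retains $\lambda/(6d+4)$.

If $K\ge C_2$, take $\lambda=\min\{1,(K/C_2)^{d/(d-2)}/\Lambda\}$. If $d+1\le K<C_2$, the share $1/(d\Lambda)$ suffices. □

## Appendix D: Omitted Proofs

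*Proof of Theorem 1.* Propositions A.2 and A.3 give
$$\ln(1/S_2)\ge\max\big\{c\min\{1,t^2\},\ t/20-\ln22\big\},$$
which is at least a constant multiple of $\min\{t,t^2\}$.

For the other direction, $K\le\Lambda/2$ implies $e(K)\le4t^2$. If $t$ is below a small constant, Proposition B.4 gives $S_2^{\rm all}\ge1-Ct^2\ge e^{-2Ct^2}$. Otherwise $1+t\le C\min\{t,t^2\}$, and Proposition C.1 applies. □

*Proof of Theorem 2.* We have $e(K)=1/\kappa$, $K^{d/(d-2)}/\Lambda=\kappa^{d/(d-2)}$, and $0\le S_d^{\rm all}\le S_d\le1$. Propositions A.3 and C.2 give the order of $S$. Propositions A.2 and B.4 give the order of $1-S$. □

*Proof of Corollary 1.* Both shares are nondecreasing in $K$, so it suffices to consider the ranges covered by the theorems. For $d=2$, Theorem 1 shows that share $\lambda$ requires $t$ to be at most a constant depending on $\lambda$, and is attained once $t$ is below another such constant. Both thresholds correspond to $K=\Theta(\log^2\Lambda)$. For $d\ge3$, Theorem 2 shows that share $\lambda$ requires $\kappa$ to be at least a positive constant, and is attained once $\kappa$ exceeds another. □
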